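# Decoy Games and Second Order Minimax Theorems for Source-Channel Coding over a Symmetrizable AVC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vora and Kulkarni posed lossy source-channel coding against a jammer as a zero-sum game with locally randomized codes, over a non-symmetrizable arbitrarily varying channel (AVC). We ask how far apart the upper and lower values are when the AVC is symmetrizable. We consider finite AVCs without cost constraints, with random code capacity $C>0$, on which the jammer can imitate exactly $L-1$ senders. For every source with at most $2^{nr}$ values, $r<C$, and every loss in $[0,1]$, we show that the upper value is exponentially close to the value of a game with no channel, in which the source is shuffled with $L-1$ decoys. We then treat memoryless sources in the second order regime, assuming unique optimizers and positive channel dispersion. For distortion levels below an explicit threshold, the upper value tends to $\max\{1-1/L,\mathsf Q_\rho\}$, where $\mathsf Q_\rho$ is the Gaussian limit of the lower value. A second order minimax theorem therefore holds there exactly when $\mathsf Q_\rho\ge 1-1/L$. Under the same channel assumptions, deterministic channel codes attain the random code dispersion at every error probability in $(1-1/L,1)$.

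## I. Introduction

A sensor that reports over an exposed link faces two kinds of attack. An adversary can drown the report in noise, or it can impersonate the sensor and add reports of its own. A secret key defeats the second attack, but a decentralized system may have no key. It is then natural to ask what each attack costs, and whether the two costs accumulate.

Vora and Kulkarni [1] give a setting in which this can be asked precisely. An encoder and a decoder, each randomizing locally, send $k$ source symbols in $n$ uses of an AVC. A jammer chooses the states, and the payoff is the probability of excess distortion. The team's problem is nonconvex, so the upper value $\overline\nu$ may exceed the lower value $\underline\nu$. The theorems of [1] state that the two values merge asymptotically. They assume that the AVC is non-symmetrizable, which excludes impersonation.

A symmetrizable AVC has zero capacity without shared randomness [2], [3], but this fact does not determine $\overline\nu$. Suppose that the AVC is finite and unconstrained, that its random code capacity $C$ is positive, and that the jammer can imitate $L-1$ senders but no more. Our first result covers every source that can be described losslessly at a rate below $C$, with any loss in $[0,1]$. For such sources the AVC is equivalent to a device that hands the decoder the source and $L-1$ decoys in random order. The decoys are chosen by the jammer without seeing the source. For memoryless sources this makes the limit of $\overline\nu$ a staircase in the distortion level.

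Our second result concerns rates within $O(n^{-1/2})$ of the Shannon limit, where noise alone causes an error probability $\mathsf Q_\rho$. One would expect the decoder to survive the noise with probability $1-\mathsf Q_\rho$ and then to guess among $L$ candidates, for an error of $1-(1-\mathsf Q_\rho)/L$. Assuming unique optimizers and positive channel dispersion, we show that the limiting error is at most $\max\{1-1/L,\mathsf Q_\rho\}$. Equality holds below an explicit distortion threshold. There the jammer gains nothing by combining the two attacks.

Both results rest on a version of Ahlswede's elimination technique [4] for symmetrizable channels. A short prefix converts local randomness into a shared key, which reaches the decoder together with $L-1$ decoy keys. The second result also needs a new decoder. A forged codeword looks independent of the transmitted one, whereas a codeword that fits the output by accident is correlated with every other codeword that fits. A forgery therefore lets the decoder discard all accidental fits, even when the noise would otherwise have defeated it.

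The closest earlier work is that of Hughes [5] and of Blinovsky, Narayan and Pinsker [6]. They showed that $L$ is the smallest list size giving positive capacity, and that this capacity is $C$. The error floor $1-1/L$ for channel coding at rates in $(0,C)$ follows directly from their work, and we do not claim it. List sizes under constraints are treated in [7], and analytic properties of the list capacity in [8]. Second order results for AVCs are due to Kosut and Kliewer, with shared randomness [9], and without it for non-symmetrizable channels and error below $1/2$ [10]. We know of no earlier second order coding rate for a finite symmetrizable AVC without shared randomness, and no earlier form of the equivalence with the decoy game.

Several ingredients are borrowed. List decoding a key and then trying each candidate is an idea of Guruswami and Smith [11]. Independence of the decoys from the source is a list form of non-malleability [12], which is studied for AVCs in [13]. Testing codewords for empirical independence goes back to [3]. Our property (R2) is modelled on [10], and our source code follows Kostina and Verdú [14].

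Section II collects preliminaries and Section III states the results. Sections IV and V bound the upper value from below and above. Section VI contains the asymptotics and an example, and Section VII concludes.

## II. Preliminaries

### A. Notation

All alphabets are finite, logarithms are to base 2, and $[N]=\{1,\dots,N\}$. The joint type of sequences $x,y$ is $T_{x,y}$, and $\mathsf Q$ is the standard Gaussian tail function. We use Hoeffding's inequality and the following Chernoff bound for independent $\xi_i\in[0,b]$:
$$\mathbb P\Big(\sum_i\xi_i>a\Big)\le e^{-(a-2\sum_i\mathbb E\xi_i)/b}.\tag{1}$$

### B. Arbitrarily varying channel

The channel $W(y|x,\vartheta)$ has input, state and output alphabets $\mathcal X,\mathcal T,\mathcal Y$. It acts memorylessly and has no cost constraints. For a distribution $q$ on $\mathcal T$, let $W_q=\sum_\vartheta q(\vartheta)W(\cdot|\cdot,\vartheta)$. We assume throughout that
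$$C=\max_P\min_q I(P,W_q)>0 .$$
We fix a maximizer $P$, with support $\mathcal X_0$ and smallest positive mass $p$.

Call $j\ge1$ *admissible* if there is a kernel $U$ for which
$$\sum_\vartheta U(\vartheta|x_2,\dots,x_j)\,W(y|x_1,\vartheta)\tag{2}$$
is symmetric in $x_1,\dots,x_j$. Feeding independent inputs of law $P$ to the channel (2) gives $\log|\mathcal Y|\ge\sum_iI(X_i;Y)\ge jC$. Hence there is a largest admissible integer, which we call $L$. The number $L-1$ is the symmetrizability of [5], and the case considered in [1] is $L=1$.

### C. Source and distortion

The source $S\in\mathcal S^k$ is i.i.d. with letter law $P_{\mathbb S}$ and entropy $H>0$. The distortion $d(s,\hat s)$ is the average of a letter distortion $d_{\mathsf S}:\mathcal S^2\to[0,\infty)$. The permitted level is $\mathbf d$, and $R(\mathbf d)$ is the rate distortion function. For independent source letters $\mathbb S_1,\mathbb S_2,\dots$, put
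$$d_j=\mathbb E\min_{\hat s}\frac1j\sum_{i=1}^jd_{\mathsf S}(\mathbb S_i,\hat s).\tag{3}$$
Averaging over the $j$-subsets of $j+1$ letters shows that $d_j\le d_{j+1}$. For fair bits and Hamming distortion, $d_1=0$, $d_2=d_3=1/4$ and $d_4=d_5=5/16$.

### D. Information quantities

Let $\mathbb E_\vartheta$ denote expectation under $P(x)W(y|x,\vartheta)$. The functions $\imath$ and $\imath_q$ below extend to sequences by summing over coordinates.

**Lemma 2.1.** For every $\delta>0$ there is a strictly positive kernel $B(x|y)$ from $\mathcal Y$ to $\mathcal X_0$ such that $\imath(x,y)=\log\frac{B(x|y)}{P(x)}$ satisfies $\mathbb E_\vartheta\imath\ge C-\delta$ for every $\vartheta$.

*Proof.* Consider the compact convex set of kernels with $B(x|y)\ge(1-2^{-\delta})P(x)$. On this set, $\sum_\vartheta q(\vartheta)\mathbb E_\vartheta\imath$ is continuous, concave in $B$ and linear in $q$. Given $q$, let $B_q$ be the posterior under $P\times W_q$. The choice $B=2^{-\delta}B_q+(1-2^{-\delta})P$ yields at least $I(P,W_q)-\delta\ge C-\delta$. The minimax theorem completes the proof. ∎

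For $X'\sim P^n$ and fixed $y$, we have $\mathbb E\,2^{\imath(X',y)}=1$. Hence
$$\mathbb P(\imath(X',y)\ge a)\le2^{-a}.\tag{4}$$

Let $\imath_q(x,y)=\log\frac{W_q(y|x)}{(PW_q)(y)}$ for $x\in\mathcal X_0$, with value $-\infty$ if the numerator vanishes. Let $\jmath$ be the $\mathbf d$-tilted information of a source letter [14]. Its mean is $R(\mathbf d)$, and we write $V_{\mathsf S}$ for its variance. The following assumptions apply only where stated.

- **(A1)** There is $q^*$ such that $P$ is the only maximizer of $I(\cdot,W_{q^*})$, and $W_{q^*}$ is the only channel of the form $W_q$ that minimizes $I(P,\cdot)$. The variance $V_{\mathsf C}$ of $\imath_{q^*}$ under $P\times W_{q^*}$ is positive.
- **(A2)** Either $d_1<\mathbf d<\min_{\hat s}\mathbb E\,d_{\mathsf S}(\mathbb S,\hat s)$ and the optimal test channel is unique, or $\mathbf d=0$ with Hamming distortion. In the latter case $\jmath=-\log P_{\mathbb S}$.

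Under these assumptions we use two results of Kostina and Verdú.

- **(F1)** [14, Lemma 5] In the lossy case there is a distribution on $\mathcal S^k$ under which the mass $\beta(S)$ of $\{\hat s:d(S,\hat s)\le\mathbf d\}$ satisfies $-\log\beta(S)\le\sum_{i\le k}\jmath(S_i)+O(\log k)$ with probability tending to one.
- **(F2)** [14, Theorem 10] For $\epsilon\in(0,1)$, the largest $k$ that can be sent in $n$ uses of $W_{q^*}$ with excess distortion probability at most $\epsilon$ satisfies
$$nC-kR(\mathbf d)=\sqrt{nV_{\mathsf C}+kV_{\mathsf S}}\;\mathsf Q^{-1}(\epsilon)+O(\log n).$$

## III. Problem Formulation

A *transmission problem* $\Pi$ consists of a random variable $S$ on a finite set $\mathcal A$, a finite set of reproductions, and a loss $\ell(s,\hat s)\in[0,1]$. A stochastic code of length $n$ is a pair of kernels $Q_{X|S},Q_{\hat S|Y}$. The jammer draws $\theta\in\mathcal T^n$ from a distribution $\mu$, independently of the source and of the team's randomness. The upper and lower values are
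$$\overline\nu_n(\Pi)=\min_{Q_{X|S},Q_{\hat S|Y}}\max_\mu\mathbb E\,\ell(S,\hat S),\qquad \underline\nu_n(\Pi)=\max_\mu\min_{Q_{X|S},Q_{\hat S|Y}}\mathbb E\,\ell(S,\hat S).$$

The *decoy game* involves no channel. The decoder chooses a randomized rule $g(s_1,\dots,s_L)$ whose law is symmetric in its arguments, and the jammer chooses $L-1$ of the arguments. Its value is
$$v_L(\Pi)=\min_g\ \max_{s_2,\dots,s_L\in\mathcal A}\mathbb E\,\ell\big(S,g(S,s_2,\dots,s_L)\big).\tag{5}$$
Unlike the problem defining $\overline\nu_n$, this is a linear program.

For the source of Section II-C with $\ell=\mathbb I\{d(s,\hat s)>\mathbf d\}$, we write $\overline\nu(k,n)$, $\underline\nu(k,n)$ and $v_L(k)$. The first two are the values studied in [1].

**Theorem 3.1.** For every $r<C$ there are $c>0$ and $n_0$, depending only on $W$ and $r$, such that
$$v_L(\Pi)\le\overline\nu_n(\Pi)\le v_L(\Pi)+2^{-cn}$$
for all $n\ge n_0$ and all $\Pi$ with $|\mathcal A|\le2^{nr}$.

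For memoryless sources this gives a staircase.

**Theorem 3.2.** Suppose that $\mathbf d\notin\{d_1,\dots,d_L\}$, and that $d_j<\mathbf d$ for exactly $m\ge1$ indices $j\in[L]$. If $k,n\to\infty$ with $\limsup k/n<C/H$, then
$$\underline\nu(k,n)\to0,\qquad\overline\nu(k,n)\to1-\frac mL .$$

Next we let $k,n\to\infty$ with
$$\sqrt n\Big(\frac kn-\frac C{R(\mathbf d)}\Big)\to\rho\in[-\infty,\infty],\qquad\text{and put}\quad \mathsf Q_\rho=\mathsf Q\Bigg(\frac{-\rho R(\mathbf d)}{\sqrt{V_{\mathsf C}+\frac C{R(\mathbf d)}V_{\mathsf S}}}\Bigg).\tag{6}$$

**Theorem 3.3.** Assume (A1), (A2) and (6). Then $\underline\nu(k,n)\to\mathsf Q_\rho$ and $\limsup\overline\nu(k,n)\le\max\{1-1/L,\mathsf Q_\rho\}$. If also $\mathbf d<d_2$, then
$$\lim\overline\nu(k,n)=\max\Big\{1-\frac1L,\ \mathsf Q_\rho\Big\}.$$

Under (A1) and (A2), the condition $\mathsf Q_\rho\ge1-1/L$ is thus sufficient for a second order minimax theorem. It is also necessary when $\mathbf d<d_2$. In that range a single formula covers all source lengths.

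**Corollary 3.4.** Assume (A1), (A2) and $\mathbf d<d_2$. Then
$$\lim_{n\to\infty}\ \sup_{k\ge1}\ \big|\overline\nu(k,n)-\max\{v_L(k),\underline\nu(k,n)\}\big|=0 .$$

Finally, let $M^*(n,\epsilon)$ be the largest size of a deterministic channel code whose average error is at most $\epsilon$ for every $\theta$.

**Theorem 3.5.** If $\epsilon<1-1/L$, then $M^*(n,\epsilon)\le\frac{L-1}{L-1-L\epsilon}$ for all $n$. If $1-1/L<\epsilon<1$ and (A1) holds, then
$$\log M^*(n,\epsilon)=nC-\sqrt{nV_{\mathsf C}}\,\mathsf Q^{-1}(\epsilon)+o(\sqrt n).$$

## IV. Lower Bound on the Minimax Value

We apply the symmetrizing attack of [2], [5] to a general loss.

**Theorem 4.1.** For every $\Pi$ and $n$, $\overline\nu_n(\Pi)\ge v_L(\Pi)$.

*Proof.* Fix a stochastic code, and let $U$ satisfy (2) with $j=L$. Given $s_2,\dots,s_L$, the jammer draws $X_i\sim Q_{X|S}(\cdot|s_i)$ independently and applies $U$ to these words coordinate by coordinate. By (2), the law of $Y$ given $S=s_1$ is symmetric in $(s_1,\dots,s_L)$. The same holds for the law of $\hat S$, which therefore defines a rule $g$ in (5). The jammer picks the $s_2,\dots,s_L$ that are worst for this rule. ∎

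We now evaluate the decoy game.

**Lemma 4.2.**

(a) If $m\in[L]$ and $\mathbf d>d_m$, then $\limsup_kv_L(k)\le1-m/L$.

(b) If $m\in[L-1]$ and $\mathbf d<d_{m+1}$, then $\liminf_kv_L(k)\ge1-m/L$.

(c) If $S$ is uniform on $[M]$ and $\ell=\mathbb I\{s\ne\hat s\}$, then $v_L=(1-1/M)(1-1/L)$.

*Proof.* (a) Choose $\eta>0$ with $d_m+L\eta\max d_{\mathsf S}\le\mathbf d$. Call $i\in[L]$ *plausible* if $T_{s_1,\dots,s_L}$ is within $\eta$, in $\ell_1$ distance, of the product of $P_{\mathbb S}$ in coordinate $i$ with the joint type of the other sequences. By Hoeffding's inequality, the position of $S$ is plausible with probability tending to one, uniformly in the decoys. By marginalizing and splitting off one coordinate at a time, any $j$ plausible sequences have joint type within $j\eta$ of $P_{\mathbb S}^j$.

The decoder picks $m$ plausible positions uniformly at random, or all of them if there are fewer. To the $j\le m$ chosen sequences it applies, letter by letter, a symmetric minimizer in (3). Under $P_{\mathbb S}^j$, this minimizer has expected distortion $d_j$ from each of its arguments. Every chosen sequence is therefore reproduced within $d_j+j\eta\max d_{\mathsf S}\le\mathbf d$. Each plausible position is chosen with probability at least $m/L$.

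(b) Let the decoys be independent copies of $S$. By the law of large numbers, with probability tending to one, every $\hat s$ has average distortion above $\mathbf d$ from every $m+1$ of the $L$ sequences. At most $m$ of them are then reproduced within $\mathbf d$. The sequences are exchangeable and $g$ is symmetric, so the probability of success is at most $m/L+o(1)$.

(c) Outputting a uniformly chosen argument has loss $(1-1/L)(1-1/M)$ against all decoys. Conversely, let the decoys form a uniformly random multiset of size $L-1$. Every pair consisting of a multiset of size $L$ and a value of $S$ occurring in it then has probability $1/\big(M\binom{M+L-2}{L-1}\big)$. The probability of success is thus at most
$$\frac{\binom{M+L-1}{L}}{M\binom{M+L-2}{L-1}}=\frac{M+L-1}{ML}=1-\Big(1-\frac1M\Big)\Big(1-\frac1L\Big).\qquad∎$$

## V. Upper Bound on the Minimax Value

We first show that the team may assume a shared key accompanied by decoy keys. We then construct two codes that use such a key.

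### A. Decoupling and a deterministic list code

The following lemma is a form of decoupling by a random subset, a device used in [15].

**Lemma 5.1.** Let $\xi_1,\dots,\xi_N$ be independent. For $i\in A\subseteq[N]$, let $f_{i,A}$ be a function of $\xi_i$ and $\xi_{A^c}$. Suppose that it takes values in an interval of length one and that $\mathbb E[f_{i,A}\mid\xi_{A^c}]\le0$. Then $\bar f=2^{-N}\sum_A\sum_{i\in A}f_{i,A}$ satisfies $\mathbb P(\bar f>Na)\le e^{-2Na^2}$ for all $a>0$.

*Proof.* Given $\xi_{A^c}$, the variables $f_{i,A}$, $i\in A$, are independent. Hoeffding's lemma gives $\mathbb E\,e^{\lambda\sum_{i\in A}f_{i,A}}\le e^{\lambda^2N/8}$ for $\lambda>0$. By Jensen's inequality, $\mathbb E\,e^{\lambda\bar f}$ obeys the same bound. Apply Markov's inequality with $\lambda=4a$. ∎

The next lemma is the positive rate part of the list decoding theorem of [5], [6]. The Appendix gives a short proof of the form we need.

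**Lemma 5.2.** There is $c_1>0$ such that, for all large $t$, there are $N\ge2^{c_1t}$ words $u_1,\dots,u_N\in\mathcal X^t$ and a decoder with lists of exactly $L$ distinct indices, with the following property. For every state sequence, a uniformly chosen index is missing from the list with probability at most $2^{-c_1t}$.

### B. Elimination of a key with decoys

A *keyed code* of length $n$ has a finitely valued key $K$, independent of $S$ and known to the encoder. Its decoder is a randomized function of $(y,\kappa_1,\dots,\kappa_L)$ whose law is symmetric in the keys. The jammer fixes $\theta$ and decoy keys $\kappa_2,\dots,\kappa_L$, and the decoder receives $(Y,K,\kappa_2,\dots,\kappa_L)$. Let $\nu_n^{\rm key}(\Pi)$ be the infimum, over keyed codes, of the worst expected loss.

Ignoring the key gives $\nu_n^{\rm key}\le\overline\nu_n$. The reverse inequality nearly holds.

**Theorem 5.3.** There are $c_0>0$ and $t_0$, depending only on $W$, such that for all $\Pi$, all $n$ and all $t\ge t_0$,
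$$\overline\nu_{n+t}(\Pi)\le\nu_n^{\rm key}(\Pi)+\sqrt{n+t}\;2^{-c_0t}.$$

*Proof.* Take a keyed code with worst loss $v$, and the list code of Lemma 5.2. Attach a key $\xi_i$ to each $i\in[N]$. The encoder picks $i$ uniformly, sends $u_i$, and then encodes $S$ with key $\xi_i$. The decoder list decodes the prefix and passes the $L$ corresponding keys to the keyed decoder. For fixed $\xi_1,\dots,\xi_N$ this is a stochastic code.

Fix a state sequence $(\theta',\theta)\in\mathcal T^t\times\mathcal T^n$. For an $(L-1)$-set $J\not\ni i$, let $w(J|i)$ be the probability that the list is $\{i\}\cup J$ when $u_i$ is sent under $\theta'$. Let $F(\kappa;\kappa_2,\dots,\kappa_L)$ be the expected loss of the keyed code under $\theta$, given $K=\kappa$. The loss of the stochastic code is at most $2^{-c_1t}+v+D/N$, where
$$D=\sum_i\sum_Jw(J|i)\big(F(\xi_i;\xi_J)-v\big).$$

Draw the $\xi_i$ as independent copies of $K$, and put
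$$f_{i,A}=\sum_{J\subseteq A^c}w(J|i)\big(F(\xi_i;\xi_J)-v\big)\in[-v,1-v].$$
The conditional mean of $f_{i,A}$ is nonpositive, because the keyed code has loss at most $v$ against all fixed decoys. For each pair $(i,J)$, a fraction $2^{-L}$ of the sets $A$ contain $i$ and avoid $J$. Thus $\bar f=2^{-L}D$.

Apply Lemma 5.1 with $a^2=(n+t)\ln(2|\mathcal T|)/N$, and take a union bound over the $|\mathcal T|^{n+t}$ state sequences. Some choice of keys has $D/N\le2^La$ for all of them. Since $N\ge2^{c_1t}$, the claim follows with $c_0=c_1/4$. ∎

With no decoys, a keyed code is an ordinary random code. Its worst loss bounds $\underline\nu_n$ from above, since against any $\mu$ some value of the key does at least as well as the average.

### C. A keyed code below capacity

**Lemma 5.4.** For every $\delta>0$ there is $c_2>0$, depending only on $W$ and $\delta$, such that $|\mathcal A|\le2^{n(C-3\delta)}$ implies $\nu_n^{\rm key}(\Pi)\le v_L(\Pi)+2^{1-c_2n}$ and $\underline\nu_n(\Pi)\le v_1(\Pi)+2^{1-c_2n}$.

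*Proof.* The key is a codebook $(X_s)_{s\in\mathcal A}$ of independent words of law $P^n$, and the encoder sends $X_S$. For a codebook $\kappa=(x_s)$, let $\phi(y,\kappa)$ be the first maximizer of $\imath(x_s,y)$, with $\imath$ from Lemma 2.1. By (4),
$$\mathbb P(\phi(Y,K)\ne S)\le\mathbb P\big(\imath(X_S,Y)<n(C-2\delta)\big)+2^{-n\delta}.$$
Hoeffding's inequality bounds the right side by $2^{1-c_2n}$ for every $\theta$.

The decoder applies an optimal rule $g$ of (5) to $\phi(Y,\kappa_1),\dots,\phi(Y,\kappa_L)$. The transmitted word has law $P^n$ whatever the value of $S$, so $Y$ is independent of $S$. For fixed decoy keys, the tuple $(\phi(Y,\kappa_j))_{j\ge2}$ is therefore independent of $S$. If $\phi(Y,K)$ is replaced by $S$, the expected loss is at most $v_L(\Pi)$. This proves the first bound. The same argument without decoys proves the second. ∎

### D. A keyed code at capacity

Put
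$$\gamma=\tfrac12(2^{C/2}-1),\qquad\delta=\min\{C/6,\ \gamma/3,\ p^2\gamma^2/5\},\qquad M_n=\lfloor2^{n(C+\delta)}\rfloor .$$
Call $\Lambda:\mathcal X_0^n\times\mathcal Y^n\to[0,\infty)$ a *test* if $\sum_xP^n(x)\Lambda(x,y)\le1$ for every $y$.

**Theorem 5.5.** Let $Z$ have any distribution on $[M_n]$, and let $\Lambda$ be a test. Put
$$\varepsilon=\max_\theta\mathbb P\big(\Lambda(X,Y)<Zn^3\big),$$
where $X\sim P^n$, $Y$ is the output under $\theta$, and $(X,Y)$ is independent of $Z$. For the problem of reproducing $Z$ exactly,
$$\nu_n^{\rm key}\le\max\Big\{1-\frac1L,\ \varepsilon\Big\}+O(n^{-1/2}),\qquad\underline\nu_n\le\varepsilon+O(n^{-2}).$$
The implied constants depend only on $W$ and $P$.

*Proof.* The key is a codebook $(X_z)_{z\le M_n}$ of independent words of law $P^n$, and the encoder sends $X=X_Z$. Then $(X,Y)$ is independent of $Z$. By Markov's inequality,
$$\mathbb P\big(\Lambda(X_z,Y)\ge zn^3\text{ for some }z\ne Z\big)\le\sum_{z\le M_n}\frac1{zn^3}=O(n^{-2}).\tag{7}$$
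Threshold decoding now gives the bound on $\underline\nu_n$. The rest of the proof deals with decoys, which are arbitrary codebooks of $M_n$ words in $\mathcal X_0^n$.

Take $\imath$ and $B$ from Lemma 2.1 for the above $\delta$. Define the *overlap* of two words by
$$\omega(x,x')=\frac1n\sum_{i=1}^n\frac{\mathbb I\{x_i=x'_i\}}{P(x_i)}.$$
For fixed $x'$, the variable $\omega(X,x')$ has mean 1.

*Step 1: Regular codebooks.* With $(X,Y)$ distributed as in the statement, let
$$r_{z,\theta}(x')=\mathbb P\big(\Lambda(x',Y)\ge zn^3,\ \omega(X,x')>1+2\delta\big).$$
Call a codebook $(x_z)$ *regular* if it has both of the following properties.

- **(R1)** For every $y$, at most $2^{5n\delta}$ indices $z$ have $\imath(x_z,y)\ge n(C-3\delta)$.
- **(R2)** For every $\theta$, $\sum_zr_{z,\theta}(x_z)\le1/n$.

For the random codebook, the count in (R1) has mean at most $2^{4n\delta}$, by (4). The sum in (R2) has mean $O(n^{-2})$, as in (7). Its terms are at most $e^{-8np^2\delta^2}$, by Hoeffding's inequality. By (1), each individual requirement fails with doubly exponentially small probability. There are only exponentially many requirements, so the key is regular with probability $1-O(1/n)$.

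*Step 2: The decoder.* The decoder ignores irregular codebooks and draws $\tau$ uniformly from $[2\delta,3\delta]$. An *entry* is a position $z$ in one of the remaining codebooks, together with its word $x$. We use the following terms.

- A word *fits* if $\imath(x,y)\ge n(C-\tau)$.
- Two words are *far* if $\omega(x,x')\le1+\tau$.
- An entry *passes* if it fits and $\Lambda(x,y)\ge zn^3$.
- An entry is *paired* if it fits and is far from another entry that fits.

If some entry passes and is not paired, the decoder outputs the index of a uniformly chosen such entry. Otherwise it picks one of the $L$ codebooks uniformly and outputs the index of its first paired entry, or 1 if there is none. This rule is symmetric in the keys.

From now on, fix $\theta$ and the decoy codebooks.

*Step 3: Accidental fits are not paired.* Fix $y$, $\tau$ and a word $x$ that fits. If $X'\sim B^n(\cdot|y)$, Jensen's inequality gives
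$$\mathbb E\,\omega(x,X')=\frac1n\sum_i2^{\imath(x_i,y_i)}\ge2^{C-3\delta}\ge1+2\gamma .$$
Since $\tau\le\gamma$, Hoeffding's inequality shows that $X'$ is far from $x$ with probability at most $e^{-2np^2\gamma^2}\le2^{-10n\delta}$. Every word $x'$ that fits has $P^n(x')\le2^{-n(C-3\delta)}B^n(x'|y)$. Therefore
$$P^n\{x':x'\text{ fits and is far from }x\}\le2^{-n(C+7\delta)}.\tag{8}$$

Let $\mathcal G$ be the event that all of the following hold.

1. The true codebook is regular, and $X$ fits.
2. No untransmitted entry of the true codebook passes or is paired.
3. Every decoy entry that passes is far from $X$.

Condition 1 fails with probability $O(1/n)$, by Step 1, Lemma 2.1 and Hoeffding's inequality. Condition 3 fails with probability at most $L/n$, by (R2) and $\tau\ge2\delta$.

In condition 2, passing is controlled by (7). For pairing, condition on $Z$ and fix $z\ne Z$. The word $X_z$ is independent of $Y$, of $\tau$ and of all other words. By (4) and (R1), the expected number of other fitting words in the true codebook and the regular decoys is at most
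$$1+2^{4n\delta}+(L-1)2^{5n\delta}\le(L+1)2^{5n\delta}.$$
By (8) and a union bound, some untransmitted entry of the true codebook is paired with probability at most
$$M_n\,(L+1)2^{5n\delta}\,2^{-n(C+7\delta)}\le(L+1)2^{-n\delta}.$$
Hence $\mathbb P(\mathcal G^c)=O(1/n)$.

*Step 4: Two cases.* Let $\mathcal E$ be the event that some decoy entry fits and is far from $X$. Let $\mathcal H=\{\Lambda(X,Y)\ge Zn^3\}$.

On $\mathcal G\cap\mathcal E$, the transmitted entry is paired. So is every passing decoy entry, by conditions 1 and 3. No other entry passes, so the decoder uses its second rule. It picks the true codebook with probability $1/L$, and the transmitted entry is the only paired entry there. This argument does not require $\mathcal H$.

On $\mathcal G\cap\mathcal E^c$, no decoy entry passes, by condition 3. The transmitted entry is not paired with a decoy entry, and by condition 2 it is not paired within its own codebook. If $\mathcal H$ occurs, the decoder's first rule outputs $Z$. Thus
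$$\mathbb P(\hat Z=Z)\ge\tfrac1L\mathbb P(\mathcal E)+\mathbb P(\mathcal E^c\cap\mathcal H)-O(1/n).\tag{9}$$

*Step 5: The jammer cannot correlate $\mathcal E$ with $\mathcal H$.* If no decoy is regular, then $\mathcal E$ is empty and (9) suffices. Otherwise $\mathcal E=\{\Delta\le\tau\}$, where
$$\Delta=\min_{x'}\max\Big\{C-\frac{\imath(x',Y)}n,\ \omega(X,x')-1\Big\}$$
and $x'$ runs over the fixed set of words in the regular decoys.

The $n$ input-output letter pairs are independent. Changing one of them changes $\Delta$ by $O(1/n)$, because $\imath$ is bounded on letters. The Efron–Stein inequality gives $\operatorname{Var}\Delta=O(1/n)$.

Let $\mathcal E'=\{\mathbb E\Delta\le\tau\}$. Since $\tau$ is uniform and independent of $\Delta$,
$$\mathbb P(\mathcal E\,\triangle\,\mathcal E')\le\frac{\mathbb E|\Delta-\mathbb E\Delta|}{\delta}=O(n^{-1/2}).$$
The event $\mathcal E'$ depends only on $\tau$, so it is independent of $\mathcal H$. With $\alpha=\mathbb P(\mathcal E')$, inequality (9) becomes
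$$\mathbb P(\hat Z=Z)\ge\frac\alpha L+(1-\alpha)(1-\varepsilon)-O(n^{-1/2})\ge\min\Big\{\frac1L,1-\varepsilon\Big\}-O(n^{-1/2}).$$
All the estimates are uniform in $\theta$ and in the decoys. ∎

## VI. Asymptotics and Minimax Theorems

### A. Dispersion based asymptotics of the upper bound

Let $\Lambda_n$ be the average of $2^{\imath_q(x,y)}$ over all types $q$ of sequences in $\mathcal T^n$. This is a test. Using one information density for each state type follows [10]. The next lemma is proved in the Appendix.

**Lemma 6.1.** Assume (A1), and let $J_n$ be a real random variable independent of $(X,Y)$. If $(J_n-nC)/\sqrt n$ converges in law to $\mathcal N(a,v)$ with $v\ge0$, then
$$\limsup_n\max_\theta\mathbb P\big(\log\Lambda_n(X,Y)<J_n\big)\le\mathsf Q\Big(\frac{-a}{\sqrt{V_{\mathsf C}+v}}\Big).$$
If $(J_n-nC)/\sqrt n\to-\infty$ in probability, the left side is zero.

### B. Proofs of the main results

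*Proof of Theorem 3.1.* The lower bound is Theorem 4.1. For the upper bound, choose a small $\delta>0$ with $r\le(1-\delta)(C-3\delta)$, and put $t=\lfloor\delta n\rfloor$. Apply Lemma 5.4 at length $n-t$, and then Theorem 5.3. ∎

*Proof of Theorem 3.2.* Lemma 4.2 gives $v_L(k)\to1-m/L$. Its part (a), with no decoys, gives $v_1(k)\to0$. Theorem 4.1 supplies the lower bound on $\overline\nu$.

For the upper bounds, choose $r$ with $\limsup kH/n<r<C$. There is a set of at most $2^{nr}$ source sequences with probability $\pi_k\to1$. Let $\Pi'$ be the problem obtained by conditioning on this set. Then $v_L(\Pi')\le v_L(k)/\pi_k$ and $\overline\nu(k,n)\le\overline\nu_n(\Pi')+1-\pi_k$. The same inequalities hold for $v_1$ and $\underline\nu$. Apply Theorem 3.1 and Lemma 5.4 to $\Pi'$. ∎

*Proof of Theorem 3.3.* Let the jammer draw states i.i.d. from $q^*$. For $0<\epsilon<\mathsf Q_\rho$, condition (6) makes $k$ eventually larger than the largest source length in (F2). Hence $\liminf\underline\nu\ge\mathsf Q_\rho$. This settles the case $\rho=\infty$, so assume $\rho<\infty$.

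There is a list of reproductions $\hat s_1,\hat s_2,\dots$ for which the first index $Z$ with $d(S,\hat s_Z)\le\mathbf d$ satisfies
$$\log Z\le\sum_{i\le k}\jmath(S_i)+c_3\log k\tag{10}$$
with probability tending to one, for a constant $c_3$. In the lossless case, list the sequences in order of decreasing probability. In the lossy case, draw the list i.i.d. from the distribution in (F1). Then $\mathbb P(Z>\lceil k/\beta(S)\rceil)\le e^{-k}$, so some realization of the list has the required property.

Put $t=\lceil\log^2n\rceil$ and $n'=n-t$. Since $kR(\mathbf d)\le nC+O(\sqrt n)$, (10) gives $Z\le M_{n'}$ with probability tending to one. Otherwise reset $Z$ to 1. Let $J$ be the right side of (10) plus $3\log n'$. For finite $\rho$, the central limit theorem gives
$$\frac{J-n'C}{\sqrt{n'}}\Rightarrow\mathcal N\Big(\rho R(\mathbf d),\ \frac C{R(\mathbf d)}V_{\mathsf S}\Big).$$
For $\rho=-\infty$, the left side tends to $-\infty$ in probability.

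Apply Theorem 5.5 at length $n'$ with the test $\Lambda_{n'}$, and reproduce the source by $\hat s_{\hat Z}$. Lemma 6.1 gives $\limsup\varepsilon\le\mathsf Q_\rho$. Hence $\limsup\underline\nu\le\mathsf Q_\rho$. The remainder in Theorem 5.3 vanishes for our choice of $t$, so $\limsup\overline\nu\le\max\{1-1/L,\mathsf Q_\rho\}$.

Finally, let $\mathbf d<d_2$. Then $\liminf\overline\nu\ge1-1/L$, trivially if $L=1$, and by Theorem 4.1 and Lemma 4.2(b) otherwise. Together with $\overline\nu\ge\underline\nu$, this matches the upper bound. ∎

*Proof of Corollary 3.4.* We always have $\overline\nu\ge\max\{v_L,\underline\nu\}$. Every sequence of pairs $(k,n)$ with $n\to\infty$ has a subsequence on which either $k$ is bounded, or $k\to\infty$ and (6) holds. In the first case the difference vanishes by Theorem 3.1. In the second it vanishes by Theorem 3.3 and Lemma 4.2(b). ∎

*Proof of Theorem 3.5.* The first claim follows from Theorem 4.1 and Lemma 4.2(c). The upper bound in the second is the normal approximation for the memoryless channel $W_{q^*}$, which has capacity $C$, a unique optimal input and dispersion $V_{\mathsf C}>0$ [16].

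For the lower bound, choose $\epsilon'\in(1-1/L,\epsilon)$ and let $M=\lfloor2^{nC-\sqrt{nV_{\mathsf C}}\mathsf Q^{-1}(\epsilon')}\rfloor$. Take $Z$ uniform on $[M]$, $n'$ as above, and $J=\log M+3\log n'$. Lemma 6.1 and Theorems 5.5 and 5.3 give a stochastic code with error at most $\epsilon'+o(1)$.

We remove the randomness in two stages. First draw one word $x_z$ for each message from the encoder's kernel. Then draw one decision $\varphi(y)$ for each output from the decoder's kernel. At each stage, the success probability under a fixed $\theta$ is a sum of independent terms in $[0,1/M]$, and its mean is the previous success probability. At the second stage these terms are $W^n(y|x_{\varphi(y)},\theta)/M$.

By the multiplicative Chernoff bound, each stage loses more than $1/n$ with probability at most $e^{-M/(2n^2)}$. A union bound over $\theta$ yields a deterministic code with error at most $\epsilon'+o(1)$. Now let $\epsilon'\uparrow\epsilon$. ∎

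### C. An example, and the need for a distortion threshold

Let $Y=X+\vartheta$ over the integers, with $X,\vartheta\in\{0,1\}$. The choice $\vartheta=x_2$ shows that 2 is admissible. For admissible $j$, the mean of $Y$ under (2) increases by one with each $x_i$. The mean state therefore ranges over an interval of length $j-1$, which forces $L=2$.

For uniform $P$ we have $I(P,W_q)=1-h(q)/2$, where $h$ is the binary entropy, and $W_{1/2}$ is an erasure channel. So (A1) holds with $C=1/2$ and $V_{\mathsf C}=1/4$. For fair bits with Hamming distortion and $\mathbf d<1/4$, Theorem 3.3 gives
$$\overline\nu(k,n)\to\max\big\{\tfrac12,\ \mathsf Q\big(-2\rho(1-h(\mathbf d))\big)\big\}.$$
The second order minimax theorem holds exactly when $\rho\ge0$.

The same example shows that Corollary 3.4 can fail when $\mathbf d>d_2$. Take $k=2n$ and $\mathbf d=0.26$. Then $v_2(k)\to0$, and $\underline\nu\to0$ because $C/R(\mathbf d)>2$.

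Fix any code, and let the jammer send an independent copy $X'$ of $X$. Write source letters as $\pm1$. Let $b_i=\mathbb E[S_i|X]$, let $b_i'$ be the same function of $X'$, and put $e_i=\frac12\mathbb E(1-|b_i|)$. For $b,b'\in[-1,1]$ we have $|b+b'|\le1+bb'-(1-|b|)(1-|b'|)$. By symmetry, and since $\mathbb Eb_ib_i'=0$,
$$\mathbb E\,S_i\hat S_i=\tfrac12\mathbb E(b_i+b_i')\hat S_i\le\tfrac12-2e_i^2 .$$
The expected distortion is thus at least $1/4+\bar e^{\,2}$, where $\bar e$ is the average of the $e_i$. Now $e_i$ is the least error in guessing $S_i$ from $X$. Fano's inequality gives $h(\bar e)\ge1-n/k=1/2$, so $\bar e>0.11$. Hence $\overline\nu(2n,n)\ge0.2621-0.26>0$ for every $n$.

## VII. Conclusion

For sources describable at a rate below $C$, the upper value over a finite unconstrained AVC depends on the channel only through $L$, up to an exponentially small term. Under (A1), (A2) and $\mathbf d<d_2$, the upper value at every rate is asymptotically the larger of the decoy value and the lower value.

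We have not determined the upper value for $\mathbf d\ge d_2$ at rates between $C/H$ and $C/R(\mathbf d)$, except where $L=1$ or $\mathsf Q_\rho\ge1-1/L$. Theorems 3.3 and 4.1 give bounds there, and the example shows that a different formula is needed. The second order limit for symmetrizable channels that violate (A1) is also left open.

## Appendix

*Proof of Lemma 5.2.* Let $i\in[N]$, and let $J\not\ni i$ be an $L$-set. Call $(i,J,\theta,y)$ *consistent* if
$$\big|T_{u_i,u_J,\theta,y}(a,\mathbf b,\vartheta,y')-|\mathcal X|^{-1}T_{u_J,\theta}(\mathbf b,\vartheta)\,W(y'|a,\vartheta)\big|\le\eta$$
for all arguments. The decoder accepts $i$ if, for every such $J$, some $\theta$ makes $(i,J,\theta,y)$ consistent.

We claim that for some $\eta>0$, depending only on $W$, at most $L$ indices are ever accepted. Otherwise, take joint types of $L+1$ accepted words and the output, and pass to a limit as $\eta\to0$. This gives a distribution $T$ on $\mathcal X^{L+1}\times\mathcal Y$ and distributions $T_i$ with
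$$T(\mathbf a,y')=|\mathcal X|^{-1}\sum_\vartheta T_i(\mathbf a_{-i},\vartheta)W(y'|a_i,\vartheta),\qquad i\in[L+1].$$
Summing over $y'$ shows that $T(\mathbf a)$ depends on no coordinate, so it is uniform. Hence, for every $i$,
$$T(y'|\mathbf a)=\sum_\vartheta T_i(\vartheta|\mathbf a_{-i})W(y'|a_i,\vartheta).$$
Every channel obtained by permuting the inputs of $T(y'|\mathbf a)$ therefore has the form (2). So does the average of these channels, which is symmetric. This makes $L+1$ admissible, a contradiction. We pad each list to exactly $L$ indices.

Now draw $N=\lfloor e^{\eta^2t/L}\rfloor$ words uniformly and independently, and fix $\theta$. Let $e_i(A)$ be the probability over the channel noise, when $u_i$ is sent, that $(i,J,\theta,Y)$ is inconsistent for some $L$-set $J\subseteq A^c\setminus\{i\}$. The index $i$ is rejected with probability at most $e_i(\emptyset)$.

For $i\in A$, Hoeffding's inequality and a union bound give
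$$\mathbb E[e_i(A)\mid u_{A^c}]\le\zeta:=2|\mathcal X|^{L+1}|\mathcal T||\mathcal Y|\,e^{-\eta^2t}.$$
Apply Lemma 5.1 to $f_{i,A}=e_i(A)-\zeta$ with $a=N^{-1/3}$. Whenever an inconsistent $J$ exists, at least a fraction $2^{-L-1}$ of the sets $A$ contain $i$ and avoid such a $J$. Thus $\bar f\ge2^{-L-1}\sum_ie_i(\emptyset)-N\zeta$.

It follows that, except with probability $|\mathcal T|^te^{-2N^{1/3}}$, the average error is at most $2^{L+1}(\zeta+N^{-1/3})$ for every $\theta$. For large $t$ the exceptional probability is below one, and the error bound is exponentially small in $t$. ∎

*Proof of Lemma 6.1.* Let $q_n$ be the type of a maximizing $\theta$, and put $\Sigma_n=\imath_{q_n}(X,Y)$. Then $\log\Lambda_n\ge\Sigma_n-|\mathcal T|\log(n+1)$. The variable $\Sigma_n$ is a sum of $n$ independent terms, with mean $nI(P,W_{q_n})\ge nC$.

On the support of $P\times W_q$ we have
$$\log W_q(y|x)\le\imath_q(x,y)\le\log(1/p).\tag{11}$$
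Since $w|\log w|^3$ is bounded on $(0,1]$, the third absolute moments of the terms of $\Sigma_n$ sum to $O(n)$. In particular $\operatorname{Var}\Sigma_n=O(n)$, and Chebyshev's inequality proves the last claim of the lemma.

For the first claim, pass to a subsequence that attains the limit superior and on which $q_n\to q$. If $I(P,W_q)>C$, the probability tends to zero by Chebyshev's inequality. Otherwise $W_q=W_{q^*}$ by (A1), and we consider
$$\tfrac1n\operatorname{Var}\Sigma_n=\sum_\vartheta q_n(\vartheta)\operatorname{Var}_\vartheta\imath_{q_n}.$$
By (11), a term with $q(\vartheta)=0$ is $O\big(q_n(\vartheta)(1+\log^2q_n(\vartheta))\big)$, which tends to zero. Each remaining term converges to $q(\vartheta)\operatorname{Var}_\vartheta\imath_q$.

The mutual information is smooth on the set of distributions with the same support as $q$, and its partial derivatives at $q$ are $\mathbb E_\vartheta\imath_q$. Since $q$ is a minimizer, these means coincide on its support. The law of total variance then gives $\sum_\vartheta q(\vartheta)\operatorname{Var}_\vartheta\imath_q=V_{\mathsf C}$.

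Lyapunov's theorem yields $(\Sigma_n-\mathbb E\Sigma_n)/\sqrt n\Rightarrow\mathcal N(0,V_{\mathsf C})$. The claim follows from $\mathbb E\Sigma_n\ge nC$ and the independence of $J_n$. ∎

## References

[1] A. S. Vora and A. A. Kulkarni, "Minimax theorems for finite blocklength lossy joint source-channel coding over an AVC," arXiv:1907.05324, 2019.

[2] T. Ericson, "Exponential error bounds for random codes in the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[3] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[4] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.

[5] B. L. Hughes, "The smallest list for the arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

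[6] V. Blinovsky, P. Narayan and M. Pinsker, "Capacity of the arbitrarily varying channel under list decoding," *Probl. Inf. Transm.*, vol. 31, 1995.

[7] Y. Zhang, S. Jaggi and A. J. Budkuley, "Tight list-sizes for oblivious AVCs under constraints," arXiv:2009.03788, 2020.

[8] H. Boche, R. F. Schaefer and H. V. Poor, "Analytical properties of Shannon's capacity of arbitrarily varying channels under list decoding: super-additivity and discontinuity behavior," *Probl. Inf. Transm.*, vol. 54, 2018.

[9] O. Kosut and J. Kliewer, "Dispersion of the discrete arbitrarily-varying channel with limited shared randomness," *Proc. IEEE ISIT*, 2017.

[10] O. Kosut and J. Kliewer, "Finite blocklength and dispersion bounds for the arbitrarily-varying channel," arXiv:1801.03594, 2018.

[11] V. Guruswami and A. Smith, "Optimal rate code constructions for computationally simple channels," *J. ACM*, vol. 63, 2016.

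[12] S. Dziembowski, K. Pietrzak and D. Wichs, "Non-malleable codes," *J. ACM*, vol. 65, 2018.

[13] F. Lin, S. Ling, R. Safavi-Naini and H. Wang, "Non-malleable coding for arbitrary varying channels," arXiv:1906.11066, 2019.

[14] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[15] J. Bourgain and L. Tzafriri, "Invertibility of 'large' submatrices with applications to the geometry of Banach spaces and harmonic analysis," *Israel J. Math.*, vol. 57, 1987.

[16] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
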